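\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defn}[theo]{Definition}
\newtheorem{rem}{Remark}

\def\E{\mathrm E}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\F{{\cal F}}
\def\cov{{\rm cov}}
\def\var{{\rm var}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Short proofs of stationarity and long memory\\ for a generalized nonlinear ARCH model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the three theorems of Grublyt\.e and \v Skarnulis on the model $r_t=\zeta_t\sigma_t$, $\sigma_t^2=Q^2(a+\sum_{j\ge1}b_jr_{t-j})+\gamma\sigma_{t-1}^2$, with i.i.d.\ $\zeta_t$, Lipschitz $Q$ and $0\le\gamma<1$. The long memory theorem concerns stationary solutions with $\E r_t^4<\infty$ when $Q^2(x)=c^2+x^2$, $a\ne0$ and $b_j\sim\beta j^{d-1}$, $\beta>0$, $0<d<1/2$. We derive both of its conclusions, the covariance asymptotics of $r_t^2$ and the fractional Brownian limit, from one renewal equation for martingale projections. The two existence theorems, which require the $b_j$ to be small, follow from one contraction estimate. For even moments this gives a weaker sufficient condition than the original one. We also correct a moment bound stated in the first existence theorem.
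\end{abstract}

\section{Introduction}

Grublyt\.e and \v Skarnulis \cite{GS} studied stationary solutions of
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t^2=Q^2(a+X_t)+\gamma\sigma_{t-1}^2,\qquad X_t=\sum_{s<t}b_{t-s}r_s .
\end{equation}
Here $\{\zeta_t\}$ is an i.i.d.\ sequence, $Q$ is Lipschitz, $a$ and $b_j$ are real, and $0\le\gamma<1$. The case $\gamma=0$ is due to Doukhan et al.\ \cite{DGS}. The choice $Q^2(x)=c^2+x^2$ gives the Generalized Quadratic ARCH (GQARCH) model, a relative of Robinson's LARCH model \cite{Rob} with nonnegative volatility. Long memory of the squares $r_t^2$, for $b_j\sim\beta j^{d-1}$ and under moment assumptions, was established in \cite{GRS} for the LARCH model, and in \cite{DGS} ($\gamma=0$) and \cite{GS} ($\gamma>0$) for the GQARCH model.

The paper \cite{GS} has three theorems: two on the existence of stationary $L^p$-solutions (Thms.~4 and~5) and one on long memory (Thm.~6). We regard the last as the main one. Since it rests on the existence theory, we prove all three. No result of \cite{GS} or \cite{DGS} is used. Apart from basic measure theory and the contraction principle, we need only a moment inequality for martingales, the martingale central limit theorem and a tightness criterion, all stated below.

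Sec.~2 deals with existence. The proofs in \cite{GS} compare solutions started at finite times, separately for $p\le2$ and $p>2$, and treat even moments by a further iteration. We write the equation as $X=MSX$, where $M$ is linear and $S$ is Lipschitz. Theorems \ref{exist} and \ref{even} then amount to two bounds on the norm of $M$. The link with a contraction was pointed out for $\gamma=0$ in (\cite{DGS}, Remark~3), and the binomial expansion behind our second bound is also the first step in (\cite{GS}, Thm.~5). The only assertion of the three theorems that we change is the moment bound in (\cite{GS}, Thm.~4~(i)). It is false as printed, see Remark~\ref{correct}, and we prove a corrected bound.

Sec.~3 deals with long memory. The proofs in \cite{DGS} and \cite{GS}, the only ones we know for this model, apply an autoregressive filter to $r_t^2$ and split the result into a linear term, a martingale difference and an infinite off-diagonal quadratic form. They estimate the covariances between these terms, invert the filter using a bound on sums of convolution powers, and carry the asymptotics through the inverse. We show instead that, under the assumptions of Theorem~\ref{long},
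\begin{equation}\label{key}
t^{1-d}\big(\E[r_t^2|\F_0]-\E[r_t^2|\F_{-1}]\big)\ \to\ \frac{2a\beta}{1-\gamma-\sum_jb_j^2}\;r_0\qquad\mbox{in }L^2,
\end{equation}
where $\F_t=\sigma(\zeta_s,s\le t)$. Conditioning reduces the whole quadratic form to a single product, which is handled by H\"older's inequality. No cross-covariances are estimated, no inverse filter is constructed, and $\gamma$ only alters one coefficient of a renewal equation.

Martingale projections are a standard tool for long memory processes; see Ho and Hsing \cite{HH}, and \cite{GSur} for backward projections in another nonlinear model. The closest earlier step is in (\cite{GSS}, (6.47)), where identity \eqref{proj} below is used to prove identifiability of the GQARCH parameters. Our contribution is to solve this identity asymptotically and to deduce the theorem from \eqref{key}. The final approximation of the partial sums by those of $X_t$ is common to our proof and to \cite{GRS}, \cite{BH}, \cite{DGS}, \cite{GS}.

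\section{Stationary solution}

Fix $p>0$ and write $\|\xi\|_p:=(\E|\xi|^p)^{1/p}$, $|\mu|_p:=\E|\zeta_0|^p$, $\mu_j:=\E\zeta_0^j$. To treat all $p$ at once, put $q:=\min(p,2)$, $\nu:=\min(p,1)$ and
\[
B_p:=\Big(\sum_{j\ge1}|b_j|^q\Big)^{p/q},\qquad \Gamma:=(1-\gamma^{q/2})^{-1/q},\qquad B_{p,\gamma}:=\Gamma^pB_p .
\]
These $B_p$ and $B_{p,\gamma}$ are the same as in \cite{GS}. Throughout this section we assume that $0\le\gamma<1$, $B_p<\infty$, $|\mu|_p<\infty$, $\E\zeta_0=0$ if $p>1$, and
\[
|Q(x)-Q(y)|\le L|x-y|,\qquad x,y\in\R .
\]
A process $u=\{u_t,t\in\Z\}$ is {\it adapted} if each $u_t$ is $\F_t$-measurable, and {\it predictable} if each $u_t$ is $\F_{t-1}$-measurable. It is a {\it Bernoulli shift} if $u_t=f(\zeta_t,\zeta_{t-1},\dots)$ a.s., with a measurable $f$ not depending on $t$. Bernoulli shifts are stationary. Let
\[
(Su)_t:=\Big(\sum_{\ell\ge0}\gamma^\ell Q^2(a+u_{t-\ell})\Big)^{1/2},\qquad (Mu)_t:=\sum_{s<t}b_{t-s}\zeta_su_s .
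\]
As in \cite{GS}, the volatility equation in \eqref{model} is understood as $\sigma=SX$. The equation for $X$ is then
\begin{equation}\label{fix}
X=MSX .
\end{equation}

\begin{defn}
(i) An $L^p$-solution of \eqref{model} is an adapted process with $r_t\in L^p$ and $r_t=\zeta_t(SX)_t$ for all $t$, where the series $X_t=\sum_{s<t}b_{t-s}r_s$ converges in $L^p$ and the series $(SX)_t^2$ converges in $L^{p/2}$.

\noi (ii) An $L^p$-solution of \eqref{fix} is a predictable process with $X_t\in L^p$ and $X_t=(MSX)_t$ for all $t$, where the series $(SX)_t^2$ and $(MSX)_t$ converge in $L^{p/2}$ and $L^p$, respectively.
\end{defn}

Directly from the definition, a stationary $L^p$-solution $r$ of \eqref{model} gives a stationary $L^p$-solution $X$ of \eqref{fix}. Conversely, if an $L^p$-solution $X$ of \eqref{fix} is a Bernoulli shift, then $r_t=\zeta_t(SX)_t$ is a Bernoulli shift and an $L^p$-solution of \eqref{model}.

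The next inequality is classical, see \cite{vBE}, \cite{Bur}.

\begin{prop}\label{ineq}
There is a constant $K_p$, depending only on $p$, such that
\begin{equation}\label{ros}
\Big\|\sum_{j=1}^nD_j\Big\|_p\le K_p^{1/p}\Big(\sum_{j=1}^n\|D_j\|_p^q\Big)^{1/q}
\end{equation}
for all $D_1,\dots,D_n\in L^p$, assumed to be martingale differences if $p>1$. For $p\le1$ and $p=2$ one can take $K_p=1$.
\end{prop}

Let ${\cal P}$ be the space of predictable processes with $N(u):=\sup_t\|u_t\|_p<\infty$. It is complete in the metric $N(u-v)^\nu$. For $u\in{\cal P}$ we have $\|\zeta_su_s\|_p=|\mu|_p^{1/p}\|u_s\|_p$. Hence by \eqref{ros} the series $(Mu)_t$ converges in $L^p$, and
\begin{equation}\label{Mbound}
N(Mu)\le\Lambda N(u),\qquad u\in{\cal P},
\end{equation}
holds with $\Lambda=(K_p|\mu|_pB_p)^{1/p}$.

\begin{prop}\label{contr}
Let $\Lambda$ be any constant satisfying \eqref{Mbound}, and let $\varrho:=L\Gamma\Lambda<1$. Then \eqref{fix} has a unique stationary $L^p$-solution. It is a Bernoulli shift, and
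\begin{equation}\label{Xbound}
\|X_t\|_p\le\frac{\Lambda|Q(a)|}{\sqrt{1-\gamma}\,(1-\varrho^\nu)^{1/\nu}} .
\end{equation}
\end{prop}

\noi{\it Proof.} The triangle inequality in $\ell^2$ and the bound $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^q}$ give
\[
|(Su)_t-(Sv)_t|^q\le L^q\sum_{\ell\ge0}\gamma^{q\ell/2}|u_{t-\ell}-v_{t-\ell}|^q
\]
whenever $(Sv)_t<\infty$. Taking norms in $L^{p/q}$, where $p/q\ge1$, we get
\[
N(Su-Sv)\le L\Gamma N(u-v).
\]
Applied first to $v=0$, for which $Sv=|Q(a)|/\sqrt{1-\gamma}$, this shows that $S$ maps ${\cal P}$ into ${\cal P}$. The estimate is therefore valid for all $u,v\in{\cal P}$, and the series $(Su)_t^2$ converges in $L^{p/2}$ by dominated convergence.

Thus $MS$ is a contraction of ${\cal P}$ and has a unique fixed point $X$. Any stationary $L^p$-solution lies in ${\cal P}$ and so equals $X$. The Bernoulli shifts in ${\cal P}$ form a closed set which contains $0$ and is preserved by $MS$, so $X$ is one of them. Finally, $N(X)^\nu\le N(MS0)^\nu+\varrho^\nu N(X)^\nu$, which yields \eqref{Xbound}. \hfill$\Box$

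\begin{theo}\label{exist}
(i) Let $p>0$ and $\varrho:=L(K_p|\mu|_pB_{p,\gamma})^{1/p}<1$. Then \eqref{fix} has a unique stationary $L^p$-solution. It is a Bernoulli shift, and
\begin{equation}\label{mom}
\E|X_t|^p\le\frac{K_p|Q(a)|^p}{(1-\gamma)^{p/2}}\cdot\frac{|\mu|_pB_p}{(1-\varrho^\nu)^{p/\nu}} .
\end{equation}
(ii) Let $p=2$, $\mu_2=1$, $a\ne0$ and $Q^2(x)=c_1^2+c_2^2x^2$ with $c_1,c_2\ge0$. Then \eqref{fix} has a stationary $L^2$-solution if and only if $c_2^2B_{2,\gamma}<1$.
\end{theo}

\noi{\it Proof.} (i) Apply Proposition \ref{contr} with $\Lambda=(K_p|\mu|_pB_p)^{1/p}$.

(ii) Only $Q^2$ enters the equation, so we may take $Q\ge0$ and $L=c_2$. Sufficiency is then (i) with $K_2=1$. Conversely, a stationary $L^2$-solution has mean zero, and by orthogonality
\[
\E X_0^2=B_{2,\gamma}\big(c_1^2+c_2^2a^2+c_2^2\E X_0^2\big).
\]
If $c_2^2B_{2,\gamma}\ge1$, this gives $\E X_0^2\ge a^2+\E X_0^2$, which is impossible. \hfill$\Box$

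\begin{rem}\label{correct}{\rm
In (\cite{GS}, Thm.~4) the right side of \eqref{mom} is $C|\mu|_pB_p/(1-\varrho^p)$, with $C$ determined by $p$ and $Q$. Two corrections are needed. First, $C$ must depend on $a$ and $\gamma$: the solution is proportional to $a>0$ when $Q(x)=x$, and to $(1-\gamma)^{-1/2}$ when $Q\equiv1$. With this dependence allowed, \eqref{mom} is the bound of \cite{GS} for $p\le1$.

Second, the denominator $1-\varrho^p$ cannot be kept for all $p$. Take $p=2$, $a=\gamma=0$, $Q(x)=1+|x|$, symmetric $\zeta_t=\pm1$, $b_1=b\in(0,1)$ and $b_j=0$ for $j\ge2$. Then $\varrho=b$ and $X_t=\zeta_{t-1}b/(1-b)$. So $\E X_t^2=b^2/(1-b)^2$, which is not $O(b^2/(1-b^2))$ as $b\uparrow1$. In this example \eqref{mom} is an equality.}
\end{rem}

\begin{theo}\label{even}
Let $p=2,4,\dots$ and
\begin{equation}\label{cond}
\sum_{j=2}^p\binom pj|\mu_j|\Big(\frac{L}{\sqrt{1-\gamma}}\Big)^j\sum_{k\ge1}|b_k|^j<1 .
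\end{equation}
Then \eqref{fix} has a unique stationary $L^p$-solution.
\end{theo}

\noi{\it Proof.} Let $\psi(x):=\sum_{j=2}^p\binom pj|\mu_j||x|^j$. Condition \eqref{cond} reads $\sum_k\psi(L\Gamma b_k)<1$, so by continuity $\sum_k\psi(\theta b_k)\le1$ for some $\theta>L\Gamma$. By Proposition~\ref{contr} it is enough to prove \eqref{Mbound} with $\Lambda=1/\theta$.

Let $N(u)\le1$, fix $m<t$, and put $Z_s:=\sum_{m<i\le s}\theta b_{t-i}\zeta_iu_i$ for $m\le s<t$. We claim that
\[
\E Z_s^p\le\sum_{m<i\le s}\psi(\theta b_{t-i})\le1 .
\]
This is trivial for $s=m$. If it holds for $s-1$, then $|\E u_s^jZ_{s-1}^{p-j}|\le1$ by H\"older's inequality. Since $\mu_1=0$,
\[
\E Z_s^p-\E Z_{s-1}^p=\sum_{j=2}^p\binom pj\mu_j(\theta b_{t-s})^j\,\E u_s^jZ_{s-1}^{p-j}\le\psi(\theta b_{t-s}),
\]
and the claim follows by induction. Taking $s=t-1$ and $m\to-\infty$ gives $\theta\|(Mu)_t\|_p\le1$. \hfill$\Box$

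\begin{rem}{\rm
The hypothesis of (\cite{GS}, Thm.~5) is
\[
\sum_{j=2}^p\binom pj|\mu_j|L^j\sum_{k\ge1}|b_k|^j<(1-\gamma)^{p/2}.
\]
It implies \eqref{cond}, because $(1-\gamma)^{-j/2}\le(1-\gamma)^{-p/2}$. For $\gamma=0$ and $L=1$ both reduce to the LARCH condition of \cite{GLRS}.}
\end{rem}

\noi{\bf Example: asymmetric GARCH(1,1).} Let $\sigma_t^2=c^2+(a+br_{t-1})^2+\gamma\sigma_{t-1}^2$, $\mu_2=1$, $\mu_3=0$ and $p=4$. Then \eqref{cond} becomes $\mu_4b^4+6(1-\gamma)b^2<(1-\gamma)^2$, whereas \cite{GS} requires $\mu_4b^4+6b^2<(1-\gamma)^2$. Both are more restrictive than Sentana's condition $\mu_4b^4+2b^2\gamma+\gamma^2<1$, which is specific to this case \cite{Sen}.

\section{Long memory}

We now turn to the GQARCH model, that is, \eqref{model} with
\begin{equation}\label{quad}
Q^2(x)=c^2+x^2,\qquad a\ne0,\qquad 0\le\gamma<1,\qquad \E\zeta_0=0,\qquad \E\zeta_0^2=1,
\end{equation}
and with coefficients
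\begin{equation}\label{bj}
b_j\sim\beta j^{d-1}\quad(j\to\infty),\qquad \beta>0,\quad 0<d<1/2 .
\end{equation}
Put $H:=d+1/2$ and let $W_H$ be a fractional Brownian motion with $\E W_H^2(\tau)=\tau^{2H}$. We write $B(\cdot,\cdot)$ for the beta function, $[x]$ for the integer part, $\to_{D[0,1]}$ for weak convergence in the Skorohod space, and $C$ for constants which may change from line to line. Recall that $B_2=\sum_jb_j^2$.

\begin{theo}\label{long}
Assume \eqref{quad} and \eqref{bj}, and let $\{r_t\}$ be a stationary $L^2$-solution of \eqref{model} with $\E r_0^4<\infty$. Then $\gamma+B_2<1$,
\begin{equation}\label{covr}
\cov(r_0^2,r_t^2)\sim\kappa_1^2t^{2d-1},\qquad t\to\infty,
\end{equation}
and
\begin{equation}\label{fclt}
U_n(\tau):=n^{-H}\sum_{t=1}^{[n\tau]}(r_t^2-\E r_t^2)\ \to_{D[0,1]}\ \kappa_2W_H(\tau),\qquad n\to\infty,
\end{equation}
where
\[
\kappa_1^2:=\Big(\frac{2a\beta}{1-\gamma-B_2}\Big)^2B(d,1-2d)\,\E r_0^2,\qquad \kappa_2^2:=\frac{\kappa_1^2}{d(1+2d)} .
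\]
\end{theo}

The proof uses two elementary lemmas. The first is a renewal result of a familiar kind, proved by the weighting argument used for Volterra difference equations (cf.\ \cite{AGR}).

\begin{lem}\label{renew}
Let $\alpha_j\ge0$, $A:=\sum_{j\ge1}\alpha_j<1$ and $\alpha_j=o(1/j)$. If $g_0,g_1,\ldots\in L^2$ and
\[
t^{1-d}\Big(g_t-\sum_{s=0}^{t-1}\alpha_{t-s}g_s\Big)\to f\quad\mbox{in }L^2,
\]
then $t^{1-d}g_t\to f/(1-A)$ in $L^2$.
\end{lem}

\noi{\it Proof.} Put $u_t:=(t+1)^{1-d}g_t$ and $w_{t,s}:=\alpha_{t-s}\big(\frac{t+1}{s+1}\big)^{1-d}$ for $0\le s<t$. The hypothesis says that $u_t-\sum_sw_{t,s}u_s\to f$. Moreover,
\begin{equation}\label{weights}
\sum_{s<t/2}w_{t,s}=o(t^{-1})\,t^{1-d}\,O(t^d)\to0,\qquad \sum_{t/2\le s<t}w_{t,s}\to A .
\end{equation}
The second limit holds by dominated convergence in $j=t-s$, since $w_{t,s}\le2\alpha_{t-s}$ in that range. Hence $e_t:=\|u_t-f/(1-A)\|_2$ satisfies
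\begin{equation}\label{et}
e_t\le\epsilon_t+\sum_{s=0}^{t-1}w_{t,s}e_s,\qquad \epsilon_t\to0 .
\end{equation}
Choose $t_0$ so that $\epsilon_t+\sum_sw_{t,s}\le1$ for $t>t_0$. By induction, $e_t\le\max(1,e_0,\dots,e_{t_0})$ for all $t$. Now \eqref{weights} and \eqref{et} give $\limsup e_t\le A\limsup e_t<\infty$, so $e_t\to0$. \hfill$\Box$

\medskip

The second lemma is the usual covariance computation for a moving average, with the coefficients replaced by the projections
\[
P_s\xi:=\E[\xi|\F_s]-\E[\xi|\F_{s-1}].
\]

\begin{lem}\label{covlem}
Let $\{Z_t\}$ be a square integrable Bernoulli shift such that $t^{1-d}P_0Z_t\to\eta$ in $L^2$, where $\eta=0$ is allowed. Put $v:=B(d,1-2d)\,\E\eta^2$. Then
\[
t^{1-2d}\cov(Z_0,Z_t)\to v,\qquad n^{-2H}\var\Big(\sum_{t=1}^nZ_t\Big)\to\frac v{d(1+2d)} .
\]
\end{lem}

\noi{\it Proof.} Since $\bigcap_s\F_s$ is trivial, $Z_t-\E Z_t=\sum_{s\le t}P_sZ_t$ in $L^2$. Let $z_k:=P_0Z_k$. By orthogonality of the projections and shift invariance,
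\[
t^{1-2d}\cov(Z_0,Z_t)=t^{1-2d}\sum_{k\ge0}\E z_kz_{k+t}=\int_0^\infty t^{2-2d}\,\E z_{[tx]}z_{[tx]+t}\,{\rm d}x .
\]
For $x>0$ the integrand tends to $x^{d-1}(1+x)^{d-1}\E\eta^2$. Its absolute value is at most $Cx^{d-1}(1+x)^{d-1}$, because $\|z_k\|_2\le C(k+1)^{d-1}$. As $\int_0^\infty x^{d-1}(1+x)^{d-1}{\rm d}x=B(d,1-2d)$, the first limit follows by dominated convergence. The second follows from the first, since the variance equals $\sum_{|t|<n}(n-|t|)\cov(Z_0,Z_t)$ and $2\int_0^1(1-x)x^{2d-1}{\rm d}x=1/(d(1+2d))$. \hfill$\Box$

\medskip

For \eqref{fclt} we also use the following special cases of two standard theorems.

\begin{prop}\label{std}
(i) {\rm(\cite{McL}, Thm.~2.3)} For each $n$ let $\{D_{n,s}\}_s$ be a finite martingale difference sequence. If $\E\max_sD_{n,s}^2\to0$ and $\sum_sD_{n,s}^2$ tends in probability to a constant $v>0$, then $\sum_sD_{n,s}$ converges in law to ${\cal N}(0,v)$.

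\noi(ii) {\rm(\cite{Bil}, Thm.~13.5)} Let $U_n$ be random elements of $D[0,1]$ whose finite-dimensional distributions converge to those of a continuous process $U$. Suppose that for some $H>1/2$ and $C<\infty$,
\begin{equation}\label{tight}
\E\big[|U_n(\tau)-U_n(\tau_1)|\,|U_n(\tau_2)-U_n(\tau)|\big]\le C(\tau_2-\tau_1)^{2H}
\end{equation}
for all $n$ and $0\le\tau_1\le\tau\le\tau_2\le1$. Then $U_n\to_{D[0,1]}U$.
\end{prop}

\noi{\it Proof of Theorem \ref{long}.} Theorem \ref{exist}~(ii) gives $\gamma+B_2<1$. By Theorem \ref{exist}~(i) with $p=2$, the processes $X$ and $r$ are then Bernoulli shifts. Also $\E[r_t|\F_{t-1}]=0$ and $\E[r_t^2|\F_{t-1}]=\sigma_t^2$.

\smallskip

{\it The projections.} Let $g_t:=P_0r_t^2\in L^2$ for $t\ge0$. For $t\ge1$ we have $g_t=P_0\sigma_t^2$, and we put $Y_t:=\sum_{s<0}b_{t-s}r_s$. Martingale differences are conditionally orthogonal, so
\begin{align*}
\E[(a+X_t)^2|\F_0]&=(a+Y_t+b_tr_0)^2+\sum_{s=1}^{t-1}b_{t-s}^2\E[r_s^2|\F_0],\\
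\E[(a+X_t)^2|\F_{-1}]&=(a+Y_t)^2+\sum_{s=0}^{t-1}b_{t-s}^2\E[r_s^2|\F_{-1}].
\end{align*}
Subtracting, we obtain
\begin{equation}\label{proj}
P_0(a+X_t)^2=2b_tr_0(a+Y_t)+\sum_{s=0}^{t-1}b_{t-s}^2g_s .
\end{equation}
Now apply $P_0$ to $\sigma_t^2=c^2+(a+X_t)^2+\gamma\sigma_{t-1}^2$. With $\alpha_1:=b_1^2+\gamma$ and $\alpha_j:=b_j^2$ for $j\ge2$, the result is the renewal equation
\[
g_t-\sum_{s=0}^{t-1}\alpha_{t-s}g_s=2b_tr_0(a+Y_t),\qquad t\ge2 .
\]
Here $\sum_j\alpha_j=\gamma+B_2<1$ and $\alpha_j=O(j^{2d-2})=o(1/j)$. By H\"older's inequality and \eqref{ros},
\[
\|r_0Y_t\|_2\le\|r_0\|_4\|Y_t\|_4\le C\Big(\sum_{j>t}b_j^2\Big)^{1/2}\to0 .
\]
So Lemma \ref{renew} applies with $f=2a\beta r_0$ and gives \eqref{key}:
\[
t^{1-d}P_0r_t^2\to\lambda\beta r_0\quad\mbox{in }L^2,\qquad \lambda:=\frac{2a}{1-\gamma-B_2} .
\]

{\it The covariances.} Lemma \ref{covlem} with $Z_t=r_t^2$ now gives \eqref{covr}, and also
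\begin{equation}\label{varb}
\var\Big(\sum_{t=1}^kr_t^2\Big)\le Ck^{2H},\qquad k\ge1 .
\end{equation}
Since $P_0X_t=b_tr_0$ for $t\ge1$, the same lemma applies to $Z_t=r_t^2-\lambda X_t$ with $\eta=0$, and to $Z_t=\lambda X_t$ with $\eta=\lambda\beta r_0$. Thus $V_n(\tau):=\lambda n^{-H}\sum_{t=1}^{[n\tau]}X_t$ satisfies, for all $\tau,\tau'\in[0,1]$,
\begin{equation}\label{red}
\E(U_n(\tau)-V_n(\tau))^2\to0,\qquad \E(V_n(\tau)-V_n(\tau'))^2\to\kappa_2^2|\tau-\tau'|^{2H}.
\end{equation}

{\it The invariance principle.} What remains is routine. If $\tau_2-\tau_1<1/n$, one of the two factors in \eqref{tight} vanishes. Otherwise $[n\tau_2]-[n\tau_1]\le2n(\tau_2-\tau_1)$, and \eqref{tight} follows from \eqref{varb} and the Cauchy--Schwarz inequality.

By \eqref{red} and Proposition \ref{std}~(ii), it is therefore enough to show that every finite combination $T_n:=\sum_i\theta_iV_n(\tau_i)$ converges in law to ${\cal N}(0,v)$, where $v:=\kappa_2^2\var(\sum_i\theta_iW_H(\tau_i))$. By \eqref{red} and polarization, $\E T_n^2\to v$, so we may assume $v>0$. Write $T_n=\sum_{s<n}x_{n,s}r_s$ with nonrandom $x_{n,s}$. A sum of at most $n$ consecutive $b_j$ is at most $(nB_2)^{1/2}$ in absolute value, whence
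\[
\sup_s|x_{n,s}|\le Cn^{-d},\qquad \E r_0^2\sum_sx_{n,s}^2=\E T_n^2\to v .
\]
After discarding a tail of $L^2$-norm at most $1/n$, we may assume that the sum over $s$ is finite. The martingale differences $D_{n,s}:=x_{n,s}r_s$ satisfy $\E\sum_sD_{n,s}^2\to v$ and
\[
\E\max_sD_{n,s}^4\le\E r_0^4\sum_sx_{n,s}^4\le Cn^{-2d}.
\]
For any $k\ge1$, separating $|s-s'|\le k$ from $|s-s'|>k$ and using \eqref{covr}, we get
\[
\var\Big(\sum_sD_{n,s}^2\Big)=\sum_{s,s'}x_{n,s}^2x_{n,s'}^2\cov(r_s^2,r_{s'}^2)\le C(kn^{-2d}+k^{2d-1}).
\]
With $k=[n^d]$ this tends to $0$. Proposition \ref{std}~(i) now gives the required convergence of $T_n$, and \eqref{fclt} follows. \hfill$\Box$

\end{document}
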